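# Convergence of data cloning: a one-threshold proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Applying Bayes' rule repeatedly to one dataset shifts weight from the prior to the likelihood. The main theorem of Lei, Zhou, Filar and Ye (2023) says that the resulting posteriors concentrate on the set of maximum likelihood estimates, provided the likelihood is uniformly strongly concave near that set and bounded away from its maximum elsewhere. The prior must also charge every uniform neighbourhood of the set, a necessary condition that their proof uses implicitly. We give a simpler proof, which raises the likelihood to a floor and applies Jensen's inequality. A single chain of inequalities yields both the theorem and an exponential bound with prefactor one. The proof uses one threshold, takes no limit under an integral, and allows infinitely many maximizers.

**Keywords** Data cloning · Multi-pass Bayesian estimation · Maximum likelihood estimation · Jensen's inequality

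## 1 Introduction

A Bayesian sampler can be used to maximize a likelihood $\ell$. If the data are counted $j$ times, the posterior $p_j$ is proportional to the prior times $\ell^j$, and it increasingly favours parameters of high likelihood. This principle underlies prior feedback (Robert 1993), data cloning (Lele et al 2007, 2010) and multi-pass Bayesian estimation (Lei et al 2023).

Lei et al (2023, Theorem 1 and Corollary 1) justify the principle without requiring a unique maximizer. They assume a Hessian condition near the maximizers and a likelihood gap elsewhere. Their proof places the likelihood between two parabolas, selects a second radius from the two curvatures, cuts the parameter space into three sets, and iterates an inequality for posterior odds.

We prove their theorem and its corollary by a more direct route. For a threshold $m>0$, replacing $\ell$ by $\max\{\ell,m\}$ can only increase the posterior probability of $\{\ell\le m\}$. Jensen's inequality then gives

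$$p_j(\ell\le m)\le\left(\frac{m}{\int\max\{\ell,m\}\,dp_0}\right)^{j}.$$

The base is below one whenever the prior $p_0$ charges $\{\ell>m\}$, so it only remains to choose $m$. We use the assumptions of Lei et al, except for their lower eigenvalue bound. We also state the necessary condition on the prior that they leave implicit.

The closest earlier arguments come from the study of Gibbs measures at low temperature, where concentration on optimizers is classical (Pincus 1968; Hwang 1980). The usual proof compares two levels of the likelihood; see Bras (2021, Proposition 1) for a concise version. The use of a single level is also known. Luo (2018, Theorem 1(vi)) uses one for a continuous function and a uniform prior on a compact set, in a limiting argument that gives no rate. Bounding a normalizing constant by Jensen's inequality is standard too (Ghosal et al 2000, Lemma 8.1). Our addition is to floor the likelihood first, which makes Jensen's inequality effective at thresholds arbitrarily close to the maximum. We have not seen this step in earlier proofs, and we rely on none of the results just cited.

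Section 2 fixes the notation, and Sect. 3 contains the whole proof. Section 4 compares it with earlier proofs and examines the assumptions. Section 5 gives a summary, and Appendix A treats constrained parameter spaces.

## 2 Repeated Bayesian updates

Let $\Theta\subseteq\mathbb R^n$ be a Borel set and $p_0$ a probability measure on it. The likelihood $\ell:\Theta\to[0,\infty)$ is measurable and attains its maximum $\ell^*$ on a nonempty set $\Theta_{ML}$. We require $\int\ell\,dp_0>0$, so that Bayes' rule is defined. After $j\ge1$ exact Bayesian updates on the same data, the posterior is

$$p_j(A)=\frac{\int_A\ell^j\,dp_0}{\int\ell^j\,dp_0}.\tag{1}$$

We write $d(\theta)=\inf_{\theta_0\in\Theta_{ML}}\|\theta-\theta_0\|$ for the distance to the set of maximizers.

## 3 Theoretical analysis

**Theorem 1** *Suppose that, for some $\epsilon,\delta,\zeta>0$,*

(a) *$\ell(\theta)\le\ell^*-\delta$ for every $\theta\in\Theta$ with $d(\theta)\ge\epsilon$;*

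(b) *at every $\theta\in\mathbb R^n$ with $d(\theta)<\epsilon$, the likelihood is defined and twice differentiable, and the largest eigenvalue of $\nabla^2\ell(\theta)$ is at most $-\zeta$;*

(c) *$p_0(d<\rho)>0$ for every $\rho>0$.*

*Then $p_j(d\le r)\to1$ as $j\to\infty$, for every $r>0$.*

*Proof* Fix $r>0$ and choose $m\in(0,\ell^*)$ with $\ell^*-m\le\min\{\delta,\zeta r^2/2\}$. Put $C=\{\ell\le m\}$.

For $\theta_0\in\Theta_{ML}$ and a unit vector $u$, the function $f(t)=\ell(\theta_0+tu)$ on $(-\epsilon,\epsilon)$ has $f(0)=\ell^*$, $f'(0)=0$ and $f''\le-\zeta$. Hence

$$\ell^*(1-t/\epsilon)\le f(t)\le\ell^*-\zeta t^2/2\qquad(0\le t<\epsilon).\tag{2}$$

The upper bound is Taylor's theorem. The lower bound holds because $f$ is concave and nonnegative, so it lies above the line from $(0,\ell^*)$ to $(\epsilon,0)$.

Every $\theta$ with $d(\theta)>r$ lies in $C$. This follows from (a) if $d(\theta)\ge\epsilon$, and otherwise from the upper bound, since then $\theta=\theta_0+tu$ with $r<t<\epsilon$. By the lower bound, $\ell>m$ wherever $d<\epsilon(1-m/\ell^*)$, so (c) gives $p_0(\ell>m)>0$.

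Let $g=\max\{\ell,m\}$ and $s=m/\int g\,dp_0$. Since $p_0(\ell>m)>0$, we have $0<s<1$. For $j\ge1$,

$$p_j(d>r)\le\frac{\int_C\ell^j\,dp_0}{\int\ell^j\,dp_0}\le\frac{\int_C g^j\,dp_0}{\int g^j\,dp_0}\le\frac{m^j}{\left(\int g\,dp_0\right)^j}=s^j.\tag{3}$$

The second inequality adds the same nonnegative number, $\int_C(m^j-\ell^j)\,dp_0$, to the numerator and denominator of a fraction that is at most one. The third uses $g=m$ on $C$ and Jensen's inequality for $x\mapsto x^j$. As $s^j\to0$, the theorem follows. □

The same chain proves the exponential bound $1-as^j$ of Lei et al (2023, Corollary 1), with $a=1$.

**Corollary 1** *If (a)–(c) hold, then for every $r>0$ there is $s\in(0,1)$ such that*

$$p_j(d\le r)\ge1-s^j\qquad\text{for all }j\ge0.$$

*Proof* For $j\ge1$ this is Eq. 3, and for $j=0$ it is trivial. □

## 4 Comparison with earlier proofs

### 4.1 The concentration step

The classical argument introduces a second level $m'\in(m,\ell^*)$ and shows that

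$$p_j(\ell\le m)\le\frac{1}{p_0(\ell>m')}\left(\frac m{m'}\right)^j.\tag{4}$$

The proof of Lei et al is of this type, with the two levels obtained from two radii. Its prefactor depends on $r$, although their corollary chooses $a$ before $r$. Reaching the corollary as stated by this route therefore takes a further argument.

Luo's argument, adapted to our setting, bounds $p_j(\ell\le m)$ by the reciprocal of $\int_{\{\ell>m\}}(\ell/m)^j\,dp_0$. One must then show that this integral diverges, either by a convergence theorem or by returning to a second level. For the qualitative statement alone this is about as brief as Eq. 3, but the rate needs a separate estimate. Table 1 summarizes the differences.

**Table 1** Ingredients and output of the concentration step

| Argument | Likelihood levels | Limit under an integral | Bound on $p_j(d>r)$ |
|---|---|---|---|
| Lei et al (2023) | Two, via two radii and three sets | No | $a(r)s^j$ |
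| Classical, Eq. 4 | Two | No | $a(r)s^j$ |
| Adapted from Luo (2018) | One | Yes | $o(1)$ |
| Eq. 3 | One | No | $s^j$ |

The base $s$ differs between rows, and ours can be closer to one than $m/m'$. Only the last inequality in Eq. 3 is responsible for this. Using $\int g^j\,dp_0\ge(m')^jp_0(\ell>m')$ there recovers Eq. 4.

### 4.2 The condition on the prior

Condition (c) is absent from the statement in Lei et al (2023), but their proof needs the innermost of its three sets to have positive prior mass. No proof can avoid the condition. If $p_0(d<\rho)=0$ for some $\rho>0$, then Eq. 1 gives $p_j(d\le\rho/2)=0$ for every $j$. Under (a) and (b), condition (c) is therefore equivalent to the conclusion of Theorem 1.

It also does not follow from their other assumptions. These hold for $\ell(\theta)=e^{-\theta^2/2}$ on $\mathbb R$ with $\epsilon=1/2$, because $-1\le\ell''\le-1/2$ on $[-1/2,1/2]$. Yet if the prior is uniform on $[1,2]$, every posterior stays on $[1,2]$.

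### 4.3 The condition on the Hessian

Lei et al also assume that the largest eigenvalue of the Hessian is at least $-\nu$. They use this to obtain $f(t)\ge\ell^*-\nu t^2/2$, a step that actually calls for a lower bound on the smallest eigenvalue. The linear bound in Eq. 2 avoids the issue, since it needs only concavity and the nonnegativity of a likelihood.

Even the linear bound can be skipped when some maximizer lies in the support of the prior, as (c) guarantees if $\Theta_{ML}$ is finite. Continuity of $\ell$ at that maximizer then gives $p_0(\ell>m)>0$ directly.

## 5 Conclusion

Under (a)–(c), one threshold bounds the likelihood of all distant parameters and is exceeded with positive prior probability. Flooring the likelihood at this threshold reduces the convergence of exact repeated updates to Jensen's inequality. This proves the theorem of Lei et al (2023) and its corollary together, for every prior for which their conclusion is true. Their conjecture on approximate update operators is a separate question that we do not address.

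## Appendix A. Constrained parameter spaces

Condition (b) asks that $\ell$ be defined throughout $\{d<\epsilon\}$. Suppose instead that it is imposed only at points of $\Theta$, so that maximizers may lie on or near the boundary. Assume that $\Theta$ contains every segment of length less than $\epsilon$ joining a maximizer to a point of $\Theta$. This holds for convex $\Theta$, and the Taylor expansion of Lei et al also requires it.

Along such a segment $f'(0)\le0$ and $f''\le-\zeta$, so the upper bound in Eq. 2 remains valid. The lower bound served only to show that $p_0(\ell>m)>0$. This is still true in each of the following cases.

1. Some maximizer lies in the support of $p_0$. Then continuity at that point suffices.
2. Condition (c) holds, $\nabla\ell=0$ on $\Theta_{ML}$, and all Hessian eigenvalues on $\Theta\cap\{d<\epsilon\}$ are at least $-\nu$ for some $\nu>0$. These are the properties used in the proof of Lei et al. Taylor's theorem gives $f(t)\ge\ell^*-\nu t^2/2$, so $\ell>m$ wherever $d<\min\{\epsilon,\sqrt{2(\ell^*-m)/\nu}\}$. This set has positive prior mass by (c).

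In both cases Eq. 3 applies unchanged and gives the conclusions of Theorem 1 and Corollary 1.
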